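\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eq}{\triangleq}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE On the Number of Colours in the Hypergraph Approach to Group Testing with Two Defects}

\medskip

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
In the hypergraph approach to multistage group testing, the first stage does not have to identify the defects. Its outcome only has to yield a colouring of the $t$ samples in which the defects get different colours. We ask how many non-adaptive tests this takes, in the worst case, for two defects and $k$ colours. The trivial lower bound is $\log_2(t/k)$. We prove that the optimal number of tests exceeds it by $\Theta(k^{-1}\log_2t)$ whenever $200\log_2\log_2t\le k\le\log_2t/(\log_2\log_2\log_2t)^3$. For large $t$ the constant factor lies between $0.72$ and $1.42$. The upper bound also holds for every sufficiently large fixed $k$.}
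\end{center}

\section{Introduction}

In group testing we are given the samples $[t]=\{1,\ldots,t\}$, at most $s$ of which are defective. A test is a subset of $[t]$, and it reports whether this subset contains a defect. A \textit{multistage} algorithm performs its tests in several batches, and chooses each batch after seeing the results of the earlier ones.

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} proposed to separate the defects before searching for them. The sets of defects that agree with the first stage form a hypergraph. Its vertices are coloured so that no hyperedge contains two vertices of one colour. The second stage tests the colour classes, after which each defect is alone in a known class and can be located by binary search.

Separation thus uses two resources: the $N$ tests of the first stage and the $k$ colours. We study the trade-off between them for $s=2$. The same question arises on a Boolean multiple access channel. Two of $t$ stations are active, and after $N$ slots of signalling they must choose different slots in a frame of length $k$. All logarithms written as $\log$ are binary.

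\subsection{Previous results}

The first stage in \cite{DVPS} is a concatenated code with a constant weight inner code, and the colours are the inner codewords. With the parameters chosen to minimize the length, this gives
$$
N=\log t\cdot\Bigl(1+O\Bigl(\frac{\log\log k}{\log k}\Bigr)\Bigr)
$$
for large fixed $k$. If positions of the inner code serve as colours instead, the relative excess falls to $O(k^{-1}\log k)$. Later work on the hypergraph approach \cite{V19,V20} minimizes the total number of tests needed to identify the defects. Wu et al.\ \cite{Wu1,Wu2} studied separation through hypergraph colourings with $k=s$, but for random defects and vanishing error probability. We know of no earlier study of the dependence on $k$.

Lower bounds can be drawn from the theory of sunflowers. A \textit{sunflower} is a family of sets all of whose pairwise intersections coincide. If $k$ colours suffice, then the complements of the distinct codewords contain no sunflower with $k+1$ members. Hence for each fixed $k$ the ratio $N/\log t$ is asymptotically bounded away from $1$, by the theorems of Naslund and Sawin \cite{NS} for $k=2$ and of Buci\'c, He and Lee \cite{BHL} in general.

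The bound $(Ck\log w)^w$ for sunflower-free families of $w$-sets \cite{ALWZ,BCW} loses a factor $\log\log t$ in our problem. A proof of the Erd\H{o}s--Rado sunflower conjecture by OpenAI is reported in \cite{SF}. We have not seen how its constant depends on $k$, and we do not use it. Constructions of sunflower-free families, such as that of \cite{DEGKM}, control only the cliques of our graphs, and so do not by themselves give colourings.

\subsection{Summary of the results}

Let $N(t,k)$ be the least number of first stage tests after which two defects can always be separated with $k$ colours. The formal definition is given in Section~\ref{Pre}. Put
$$
\alpha\eq\tfrac12\log e=0.721\ldots,\qquad \beta\eq\tfrac32\log e-\tfrac34=1.414\ldots
$$

\begin{theorem}\label{main}
Let $t\to\infty$, and let the integer $k=k(t)$ satisfy
$$
200\log\log t\le k\le\frac{\log t}{(\log\log\log t)^3}.
$$
Then
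$$
(\alpha-o(1))\frac{\log t}{k}\le N(t,k)-\log\frac tk\le(\beta+o(1))\frac{\log t}{k}.
$$
\end{theorem}

When each colour class is tested separately, as in \cite{DVPS}, the first two stages use $N+k$ tests. Theorem~\ref{main} gives the order of the second term of this cost.

\begin{corollary}\label{cor}
For all sufficiently large $t$,
$$
1.69\sqrt{\log t}\le\min_{k\ge2}\bigl(N(t,k)+k\bigr)-\log t\le2.38\sqrt{\log t}.
$$
\end{corollary}

The lower bound is proved in Section~\ref{Low} and the construction is given in Section~\ref{Con}. They are combined in Section~\ref{Fin}. The construction is probabilistic. It also covers large fixed $k$, where it gives $N(t,k)\le(1+1.42/k)\log t$ for all large $t$. We do not prove a matching lower bound for $k=o(\log\log t)$.

\section{Preliminaries}\label{Pre}

A \textit{code} $X$ of length $N$ and size $t$ is a binary $N\times t$ matrix, whose rows are the tests and whose columns correspond to the samples. We identify a binary column with its support. Thus the codewords $x(1),\ldots,x(t)$ are subsets of $[N]$, and they need not be distinct. If the defects are $i$ and $j$, the outcome of the tests is $x(i)\cup x(j)$.

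For $r\subseteq[N]$ let $H(X,r)$ be the graph on $[t]$ in which distinct vertices $i$ and $j$ are \textit{adjacent} if $x(i)\cup x(j)=r$. This is the hypergraph of \cite{DVPS} for $s=2$, without the hyperedges of size less than two, which do not affect colourings. We call $X$ \textit{$k$-colourable} if, for every $r$, the graph $H(X,r)$ has a proper colouring with at most $k$ colours. The colouring may depend on $r$.

Define $N(t,k)$ as the minimal length of a $k$-colourable code of size $t$, and $t(N,k)$ as the maximal size of a $k$-colourable code of length $N$. Deleting columns preserves $k$-colourability. The columns equal to $r$ form a clique in $H(X,r)$, so no column occurs more than $k$ times. Therefore
\begin{equation}\label{triv}
t(N,k)\le k2^N,\qquad N(t,k)\ge\log(t/k).
\end{equation}

A family of nonempty sets is \textit{intersecting} if any two of its members meet. A \textit{$p$-random} subset of $[N]$ contains each element independently with probability $p$.

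\section{Lower bound on the number of tests}\label{Low}

\begin{theorem}\label{conv}
Let $N\ge2$, $0<\eta\le1$ and $k\ge\max\{128\log N,\;2^{17}/\eta\}$. Then
$$
t(N,k)\le\frac{4k}{\eta}\Bigl(2-\frac1{(1+\eta)k}\Bigr)^N.
$$
\end{theorem}

For the codewords $x\subsetneq r$ of one colour, the sets $r\setminus x$ form an intersecting family. If every such family had a common point, we could argue as H{\aa}stad, Jukna and Pudl\'ak \cite{HJP} do for $k$-limits. The base $2-1/k$ appears for the same reason in \cite{FGLS}.

The next lemma shows that general intersecting families are hardly better than those with a common point. It is close in spirit to the spread approximations of Kupavskii and Zakharov \cite{KZ}. Its proof uses the minimum fragment argument of Park and Pham \cite{PP}, which develops the method of \cite{ALWZ}.

\begin{lemma}\label{ekr}
Let $N\ge2$ and $\rho\ge128\log N$. Let $\nu$ be a nonnegative measure on an intersecting family $\G$ of subsets of $[N]$, such that
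\begin{equation}\label{spread}
\nu\{P\in\G:P\supseteq T\}\le\rho^{-|T|}\quad\text{for every nonempty }T\subseteq[N].
\end{equation}
Then $\nu(\G)\le\rho^{-1}+2^{16}\rho^{-2}$.
\end{lemma}

\begin{proof}
Put $L\eq\lfloor\log N\rfloor$ and $p_i\eq2^{-i-3}+16/\rho$ for $i\in[L]$. Then $\sum_ip_i\le1/4$. Let $W_1,\ldots,W_L$ be independent, with $W_i$ being $p_i$-random, and let $W$ be their union.

Set $\G_L\eq\G$ and proceed for $i=L,\ldots,1$ as follows. For $S\in\G_i$ consider the sets $S'\setminus W_i$ with $S'\in\G_i$ and $S'\subseteq S\cup W_i$. Choose one of minimum size, breaking ties by a fixed order, and call it the \textit{fragment} of $S$. It is a subset of $S$. Let $\U_i$ consist of the fragments of size at least $2^i$, and let $\G_{i-1}$ consist of the other fragments. By induction we have three properties:
\begin{enumerate}
\item every member of $\G_i$ has fewer than $2^{i+1}$ elements;
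\item every member of $\G$ contains a member of $\G_0\cup\U_1\cup\dots\cup\U_L$;
\item for every $S\in\G_0$ the set $S\cup W$ contains a member of $\G$.
\end{enumerate}

\textbf{Large fragments:}
Condition on $W_L,\ldots,W_{i+1}$, which determine $\G_i$. For each set $Y$ that contains a member of $\G_i$, fix one such member $S_Y$.

Suppose that $T$ is the fragment of some $S$ when $W_i=V$, and put $Y\eq V\cup T$. Then $S_Y$ is defined, $S_Y\subseteq S\cup V$, and $S_Y\setminus V\subseteq T$. Minimality gives $S_Y\setminus V=T$, so $T\subseteq S_Y$. Also $V=Y\setminus T$. Hence each $Y$ arises from at most $2^{2^{i+1}}$ pairs $(V,T)$. For each of them,
$$
\Pr(W_i=V)\le p_i^{-|T|}\Pr(W_i=Y).
$$
Sum over the pairs with $|T|\ge2^i$, and use $p_i\rho\ge16$ and $p_i\ge2^{-i-3}$. This gives
$$
\mathbb{E}\sum_{T\in\U_i}\rho^{-|T|}\le2^{2^{i+1}}(p_i\rho)^{-2^i}=\Bigl(\frac4{p_i\rho}\Bigr)^{2^i}\le\Bigl(\frac{2^{i+5}}{\rho}\Bigr)^24^{\,2-2^i}.
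$$
Since $\sum_{i\ge1}4^{\,i+2-2^i}<6$, the variable $\sigma\eq\sum_i\sum_{T\in\U_i}\rho^{-|T|}$ satisfies $\mathbb{E}\sigma\le6144\rho^{-2}$.

\textbf{Small fragments:}
The members of $\G_0$ have at most one element. Let $A$ be the event that $\G_0$ contains the empty set or two different singletons. Take an independent $\frac13$-random set $W'$. Then $W\cup W'$ is $p$-random with $1-p\ge\frac34\cdot\frac23=\frac12$.

A set and its complement cannot both contain members of $\G$. So a $\frac12$-random set contains a member of $\G$ with probability at most $1/2$, and by monotonicity the same holds for $W\cup W'$. Given $A$, this probability is at least $1-(2/3)^2=5/9$, by property~3. Therefore $\Pr(A)\le9/10$.

Consequently there is an outcome outside $A$ with $\sigma\le61440\rho^{-2}<2^{16}\rho^{-2}$. For this outcome $\G_0$ is empty or consists of one singleton. Property~2 and \eqref{spread} now give $\nu(\G)\le\rho^{-1}+\sigma$.
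\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Let $X$ be a $k$-colourable code of length $N$ and size $t$. Put $\rho\eq(1+\eta)k$ and
$$
Z(r)\eq\sum_{j:\;x(j)\subseteq r}\rho^{-|r\setminus x(j)|},\qquad Z\eq\max_{r\subseteq[N]}Z(r).
$$
Choose $r$ with $Z(r)=Z$, and fix a proper $k$-colouring of $H(X,r)$. The columns equal to $r$ contribute at most $k$ to $Z(r)$.

Now take one colour. For each $j$ of this colour with $x(j)\subsetneq r$, place the mass $Z^{-1}\rho^{-|r\setminus x(j)|}$ on the set $r\setminus x(j)$. These sets form an intersecting family, because two disjoint ones would come from adjacent vertices. For nonempty $T\subseteq r$, the total mass of the sets containing $T$ is at most
$$
Z^{-1}\rho^{-|T|}Z(r\setminus T)\le\rho^{-|T|}.
$$
For $T\not\subseteq r$ this mass is zero. So Lemma~\ref{ekr} applies to each colour, and
$$
Z\le k+kZ\Bigl(\frac1\rho+\frac{2^{16}}{\rho^2}\Bigr)\le k+\frac{1+\eta/2}{1+\eta}\,Z\le k+\Bigl(1-\frac\eta4\Bigr)Z.
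$$
Thus $Z\le4k/\eta$.

For every $x\subseteq[N]$ the binomial theorem gives $\sum_{r\supseteq x}\rho^{-|r\setminus x|}(1-1/\rho)^{N-|r|}=1$. Summing over all columns, we obtain
$$
t=\sum_{r\subseteq[N]}(1-1/\rho)^{N-|r|}Z(r)\le Z\,(2-1/\rho)^N,
$$
which proves the theorem.
\end{proof}

\section{Separation of 2 defects with few colours}\label{Con}

\begin{theorem}\label{constr}
For every $\varepsilon>0$ there is $k_0$ such that
$$
t(N,k)\ge k\,2^{\,N-(\beta+\varepsilon)N/k}
$$
whenever $N\ge4$ and $k_0\le k\le N/(\log\log N)^2$.
\end{theorem}

As in \cite{DVPS}, we cut the codewords into layers. Fixing the weight of every layer would cost about $\frac12\log k$ bits per layer, and we can afford only a constant. Instead we shift the weights and forbid certain coincidences among them. This idea is due to Lecomte and Ramakrishnan \cite{LR}, who test shifted block weights for distinctness in their circuits for Majority. We allow each value twice, which gives a better constant.

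When $k$ is large there are too few layers for this device to control the whole weight. We therefore apply it to the residues of the weights only. A small change in the quotients is located by an outer code. A large one is detected by random forbidden sets, similar to the random clauses used to approximate Majority \cite{OW}.

In this section $o(\cdot)$ refers to $k\to\infty$, uniformly over the admissible $N$, and $k$ is assumed large. Put
$$
u\eq\lfloor k/3\rfloor,\qquad \Delta\eq\lceil u^{2/3}\rceil,\qquad b\eq2(u-\Delta),\qquad B\eq\lceil N/(2b)\rceil,
$$
$$
m\eq2B,\qquad Q\eq\lceil m^{3/4}\rceil,\qquad J\eq\lceil m^{5/3}\rceil.
$$
Then $N/k\to\infty$ and
\begin{equation}\label{par}
m=\Bigl(\frac32+o(1)\Bigr)\frac Nk,\qquad m\ge(\log\log N)^2,\qquad N\le mb\le2mu.
\end{equation}
Partition $[N]$ into \textit{layers} $I_1,\ldots,I_m$, each of size at most $b$. For $x\subseteq[N]$ write
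$$
|x\cap I_i|=Q\,h_i(x)+d_i(x),\qquad 0\le d_i(x)<Q,
$$
with integers $h_i(x)$ and $d_i(x)$, and put $h(x)\eq(h_1(x),\ldots,h_m(x))$. We start from all $2^N$ words and discard words in four steps.

\medskip
\textbf{First step:}
Keep the words $x$ for which $|x\cap I_i|$ differs from $|I_i|/2$ by at most $\Delta$ for every $i$. By Hoeffding's inequality, the fraction kept is at least
$$
\bigl(1-2\exp(-u^{1/3})\bigr)^m=e^{-o(m)}.
$$
Since $m\Delta=o(N)$ and $u=o(N)$, every remaining word satisfies
\begin{equation}\label{bal}
|x\cap I_i|\le u\ \text{ for all }i,\qquad |x|\ge N/2-m\Delta\ge u.
\end{equation}

\textbf{Second step:}
Give each $u$-subset $T$ of $[N]$ an independent label $\xi_T$, uniform on $[0,1]$. For $n\ge u$ put $\pi_n\eq\frac14\binom nu^{-1}$, and note that $\pi_n$ decreases with $n$. Keep a word $x$ of weight $n$ if both of the following hold:
\begin{itemize}
\item[(a)] no $u$-subset $T$ of $x$ has $\xi_T\le\pi_n$;
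\item[(b)] every $y$ with $x\subseteq y\subseteq[N]$ and $|y|=n+J$ has a $u$-subset $T$ with $\xi_T\le\pi_n$.
\end{itemize}
Condition (a) fails with probability at most $1/4$. Condition (b) is vacuous if $n+J>N$. Otherwise $J\le N$, and \eqref{par} gives
$$
\binom{n+J}u\Big/\binom nu\ge(1+J/N)^u\ge2^{Ju/N}\ge2^{m^{2/3}/2}.
$$
There are at most $N^J$ sets $y$, and $\ln N\le2^{\sqrt m}$ by \eqref{par}. So (b) fails with probability at most
$$
\exp\Bigl(J\,2^{\sqrt m}-\tfrac14\,2^{m^{2/3}/2}\Bigr)=o(1).
$$
We fix labels for which at least half of the words survive this step.

\medskip
\textbf{Third step:}
Put $R\eq\lceil2J/Q\rceil$, so that $R=o(m)$. An $\ell_1$-ball of radius $R$ in $\mathbb{Z}^m$ has at most $2^R\binom{m+R}R=e^{o(m)}$ points. Hence the vectors $h(x)$ can be split greedily into $e^{o(m)}$ classes, in each of which distinct vectors are at distance more than $R$. Keep the class that accounts for the most words. Any two remaining words satisfy
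\begin{equation}\label{outer}
h(x)=h(x')\quad\text{or}\quad\|h(x)-h(x')\|_1>R.
\end{equation}

\textbf{Fourth step:}
Choose shifts $a_1,\ldots,a_m$ independently and uniformly from the $B+Q-1$ integers $2-Q,\ldots,B$. Call a set $x\subseteq[N]$ \textit{packed} if every element of $[B]$ occurs exactly twice among the $2B$ numbers $a_i+d_i(x)$.

For given $x$ and $i$, each value in $[B]$ is produced by exactly one choice of $a_i$. So $x$ is packed with probability
$$
\frac{(2B)!}{2^B(B+Q-1)^{2B}}\ge\frac{(2B/e)^{2B}}{2^BB^{2B}e^{2Q}}=\exp\bigl(-(2-\ln2)B-2Q\bigr).
$$
Fix shifts for which at least this fraction of the remaining words is packed. Let $\C$ be the set of these packed words. Since $Q=o(m)$ and $\beta=\frac34(2-\ln2)\log e$, the four steps and \eqref{par} give
\begin{equation}\label{size}
|\C|\ge2^N\exp\bigl(-(2-\ln2)B-o(m)\bigr)=2^{\,N-(\beta+o(1))N/k}.
\end{equation}

\begin{lemma}\label{wit}
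For every $r\subseteq[N]$ there is a set $T\subseteq r$ with $|T|\le3u$ such that no word $x\in\C$ with $x\subsetneq r$ contains $T$. If $r\in\C$, then $T$ can be chosen with $|T|\le2u$.
\end{lemma}

\begin{proof}
We distinguish three cases. Only the last can occur when $r\in\C$.

\textit{Case 1: $|r\cap I_i|>u$ for some $i$.} Let $T$ consist of $u+1$ elements of $r\cap I_i$. By \eqref{bal}, no word of $\C$ contains $T$.

In the other two cases we assume that $|r\cap I_i|\le u$ for every $i$.

\textit{Case 2: $r$ is not packed.} Then either one of the $2B$ numbers $a_i+d_i(r)$ lies outside $[B]$, or three of them coincide. Let $T$ be the part of $r$ in the corresponding one or three layers. A word $x$ with $T\subseteq x\subseteq r$ agrees with $r$ on these layers. Hence it is not packed, and $x\notin\C$.

\textit{Case 3: $r$ is packed.} Let $x\in\C$ and $x\subsetneq r$. Both sets are packed, so $\sum_id_i(x)=\sum_id_i(r)$. Also $h_i(x)\le h_i(r)$ for all $i$. Therefore
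\begin{equation}\label{gap}
0<|r|-|x|=Q\,\|h(r)-h(x)\|_1.
\end{equation}
Call such a word \textit{near} if $|r|-|x|<J$, and \textit{far} otherwise.

By \eqref{gap}, the vectors $h(x)$ of two near words are at distance less than $2J/Q\le R$. By \eqref{outer} they are equal. This common vector differs from $h(r)$, again by \eqref{gap}. So there is an index $i$ with $h_i(x)<h_i(r)$ for all near words $x$. No near word contains $T_1\eq r\cap I_i$. If there are no near words, put $T_1\eq\varnothing$.

Let $x^*$ be a far word of the largest weight $n^*$. Choose $y$ with $x^*\subseteq y\subseteq r$ and $|y|=n^*+J$. By (b), there is a $u$-set $T_2\subseteq y$ with $\xi_{T_2}\le\pi_{n^*}$. Every far word $x$ has $\pi_{|x|}\ge\pi_{n^*}$, so by (a) it does not contain $T_2$. If there are no far words, put $T_2\eq\varnothing$.

The set $T\eq T_1\cup T_2$ has at most $2u$ elements and the required property.
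\end{proof}

\begin{proof}[Proof of Theorem \ref{constr}]
Let the columns of $X$ be the words of $\C$, each repeated $u$ times. Fix $r$, and take $T$ from Lemma~\ref{wit}.

A vertex $j$ with $x(j)\subsetneq r$ receives as its colour the least element of $T\setminus x(j)$. Two such vertices of the same colour miss a common element of $r$, so they are not adjacent. If $r\in\C$, the $u$ vertices with $x(j)=r$ receive $u$ further colours, one each. All other vertices are isolated in $H(X,r)$ and need no new colours. In total we use at most $3u\le k$ colours.

Thus $X$ is $k$-colourable and has size $u|\C|\ge k|\C|/4$. Since $N/k\to\infty$, the theorem follows from \eqref{size}.
\end{proof}

\section{The trade-off between tests and colours}\label{Fin}

Throughout this section $\ell\eq\log t$.

\begin{proof}[Proof of Theorem \ref{main}]
In the given range $k\to\infty$, $\ell/k\to\infty$ and $\log k=o(\ell)$. Fix $\varepsilon>0$ and put
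$$
N'\eq\bigl\lceil\log(t/k)+(\beta+2\varepsilon)\ell/k\bigr\rceil.
$$
Then $N'=(1+o(1))\ell$, so $k\le N'/(\log\log N')^2$ for large $t$. Theorem~\ref{constr} gives $t(N',k)\ge t$. As $\varepsilon$ is arbitrary, this proves the upper bound.

Now let $N\eq N(t,k)$. By the upper bound and \eqref{triv}, $N=(1+o(1))\ell$. In particular $k\ge200\log\ell\ge128\log N$ for large $t$. For any fixed $\eta\in(0,1]$, Theorem~\ref{conv} and the inequality $1-z\le e^{-z}$ yield
$$
N-\log\frac tk\ge\frac{\alpha N}{(1+\eta)k}-\log\frac4\eta=\Bigl(\frac{\alpha}{1+\eta}-o(1)\Bigr)\frac\ell k.
$$
Letting $\eta\to0$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For the upper bound take $k=\lceil\sqrt{\beta\ell}\,\rceil$ in Theorem~\ref{main}, and note that $2\sqrt\beta<2.38$.

For the lower bound put $k_1\eq\lceil200\log\ell\rceil$. If $k_1\le k\le\ell^{2/3}$, Theorem~\ref{main} gives
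$$
N(t,k)+k-\ell\ge(\alpha-o(1))\frac\ell k+k-\log k\ge(2\sqrt\alpha-o(1))\sqrt\ell,
$$
and $2\sqrt\alpha>1.69$. If $k<k_1$, then $N(t,k)\ge N(t,k_1)\ge\ell+\Omega(\ell/\log\ell)$. If $k>\ell^{2/3}$, then \eqref{triv} gives $N(t,k)+k-\ell\ge k-\log k\ge\ell^{2/3}/2$.
\end{proof}

Two questions remain open here. The first is the exact constant in Theorem~\ref{main}. The second is whether the relative excess is still of order $1/k$ when $k$ is fixed and $t\to\infty$. This would follow from a bound $(Ck)^w$, with an absolute constant $C$, for families of $w$-sets without a sunflower of $k+1$ members. Indeed, such a bound gives $Z\le2k$ for $\rho=2Ck$ in the proof of Theorem~\ref{conv}.

\begin{thebibliography}{99}

\bibitem{DVPS} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin, On a hypergraph approach to multistage group testing problems, \textit{Proc. 15th Int. Workshop on Algebraic and Combinatorial Coding Theory}, Albena, 2016, 145--150.

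\bibitem{V19} I. Vorobyev, A new algorithm for two-stage group testing, arXiv:1901.06740.

\bibitem{V20} I. Vorobyev, Optimal multistage group testing algorithm for 3 defectives, arXiv:2001.08005.

\bibitem{Wu1} S. Wu, S. Wei, Y. Wang, R. Vaidyanathan, J. Yuan, Partition information and its transmission over Boolean multi-access channels, \textit{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{Wu2} S. Wu, S. Wei, Y. Wang, R. Vaidyanathan, J. Yuan, Asymptotic error free partitioning over noisy Boolean multiaccess channels, arXiv:1505.06452.

\bibitem{NS} E. Naslund, W. Sawin, Upper bounds for sunflower-free sets, arXiv:1606.09575.

\bibitem{BHL} M. Buci\'c, F. He, H. Lee, Proof of the Erd\H{o}s--Szemer\'edi sunflower conjecture, arXiv:2610.26686.

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, \textit{Ann. of Math.} 194 (2021), 795--815.

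\bibitem{BCW} T. Bell, S. Chueluecha, L. Warnke, Note on sunflowers, arXiv:2009.09327.

\bibitem{SF} \textit{Sunflowers and friends: new bounds via quasi-additivity}, arXiv:2612.41326.

\bibitem{DEGKM} W. A. Deuber, P. Erd\H{o}s, D. S. Gunderson, A. V. Kostochka, A. G. Meyer, Intersection statements for systems of sets, \textit{J. Combin. Theory Ser. A} 79 (1997), 118--132.

\bibitem{HJP} J. H{\aa}stad, S. Jukna, P. Pudl\'ak, Top-down lower bounds for depth-three circuits, \textit{Comput. Complexity} 5 (1995), 99--112.

\bibitem{FGLS} F. V. Fomin, S. Gaspers, D. Lokshtanov, S. Saurabh, Exact algorithms via monotone local search, \textit{J. ACM} 66 (2019).

\bibitem{KZ} A. Kupavskii, D. Zakharov, Spread approximations for forbidden intersections problems, arXiv:2203.13379.

\bibitem{PP} J. Park, H. T. Pham, A proof of the Kahn--Kalai conjecture, \textit{J. Amer. Math. Soc.} 37 (2024), 235--243.

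\bibitem{LR} V. Lecomte, P. Ramakrishnan, Optimal shallow circuits for Majority, arXiv:2609.34029.

\bibitem{OW} R. O'Donnell, K. Wimmer, Approximation by DNF: examples and counterexamples, \textit{Proc. ICALP}, 2007, 195--206.

\end{thebibliography}

\end{document}
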